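# Adaptive SGD with Capped Line-search: Unknown Strong Convexity at No Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AdaSPS and AdaSLS stepsizes of Jiang and Stich converge with or without interpolation. On strongly convex problems without interpolation, however, they guarantee only an $O(1/\sqrt T)$ rate, while SGD with known constants achieves $O(1/T)$. We close this gap in two steps. First, we give a line-search stepsize for SGD whose strongly convex rate is $O(e^{-cT/\kappa}+\sigma^2\log T/T)$. Second, we remove the logarithm by a variance-reduction procedure that computes no full gradients. Given only a bound $D$ on the distance to a solution, the final method has expected error $O(LD^2/T+\sigma D/\sqrt T)$ on smooth convex problems. If the components are convex and their average is $\mu$-strongly convex, the same output has expected error $O(LD^2e^{-cT/\kappa}+\sigma^2/(\mu T))$, where $\kappa=L/\mu$. All constants are absolute, and the method does not know $L$, $\mu$, the noise level $\sigma$, or any optimal value. We also show that the convex guarantee is impossible without an input such as $D$.

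## 1 Introduction

The best stepsize for stochastic gradient descent (SGD) depends on the smoothness of the objective, its strong convexity, and the noise at the solution. These quantities are rarely known. The stochastic Polyak stepsize (SPS) [16] and the stochastic line-search (SLS) [24] adapt to the first two under interpolation, that is, when all components share a minimizer. Otherwise they reach only a neighborhood of the solution. DecSPS [19] restores convergence but loses the fast rates under interpolation.

Jiang and Stich [8] introduced AdaSPS and AdaSLS to handle both regimes. Their results match the order of tuned SGD in three of the four combinations of convex or strongly convex and interpolated or non-interpolated problems. They leave open an adaptive $O(1/T)$ method for the strongly convex, non-interpolated case.

The closest result for that case is due to Vaswani, Dubois-Taine and Babanezhad [23]. Their method does not need $\mu$, but it uses $L$ and loses logarithmic factors in both the exponent and the noise term. When they replace $L$ by a line-search, they obtain convergence only to a neighborhood. When they replace it by an offline estimate, the rate deteriorates with the estimation error.

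This paper shows that one method attains the rates of tuned SGD in all four cases, up to absolute constants.

### 1.1 Main contributions

Table 1 compares the complexities.

- In Section 3, we propose the stepsize CapSLS. On strongly convex problems it forgets the initial error at the rate $e^{-cT/\kappa}$ and has noise term $\sigma^2\log T/(\mu T)$, without knowing $L$ or $\mu$ (Theorem 3). The proof uses a potential that absorbs the correlation between the stepsize and the current sample.
- In Section 4, we remove the remaining logarithm. The main result, Theorem 7, recovers the bound of [8, Theorem 1] at its best tuning, up to an absolute constant and without individual convexity. It simultaneously improves the strongly convex, non-interpolated complexity from $O(1/\epsilon^2)$ to $O(1/\epsilon)$.
- We determine the role of the one remaining input, $D$. The strongly convex rate holds without it, outside an event of exponentially small probability (Theorem 6). The two convex rates cannot hold together without it (Proposition 9).

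| Method | Interpolation, strongly convex | Interpolation, convex | Non-interpolation, strongly convex | Non-interpolation, convex | Required input |
|---|---|---|---|---|---|
| SLS [24] | $\log\frac1\epsilon$ | $\frac1\epsilon$ | neighborhood | neighborhood | none |
| AdaSPS, AdaSLS [8] | $\log\frac1\epsilon$ | $\frac1\epsilon$ | $\frac1{\epsilon^2}$ | $\frac1{\epsilon^2}$ | bounded domain†; optimal values or lower bounds for AdaSPS |
| Exponential steps [23] | $\log\frac1\epsilon\log\log\frac1\epsilon$ | – | $\frac1\epsilon\log^2\frac1\epsilon$ | – | $L$ |
| Tuned SGD [20] | $\log\frac1\epsilon$ | $\frac1\epsilon$ | $\frac1\epsilon$ | $\frac1{\epsilon^2}$ | $L,\mu,\sigma,D$ |
| **This work** | $\log\frac1\epsilon$ | $\frac1\epsilon$ | $\frac1\epsilon$ | $\frac1{\epsilon^2}$ | $D$† |

*Table 1: Order of the number of samples needed for expected error $\epsilon$. † Needed for the general convex, non-interpolated guarantee. It can be dropped, for example, when every component is strongly convex.*

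### 1.2 More related work

For Lipschitz objectives, adaptation to $\mu$ is known up to logarithmic [10, 22] or doubly logarithmic [2] factors. Recent parameter-free methods for convex objectives include [1, 7, 26]. Zhang, Shi and Gu [25] prove almost sure convergence for diminishing Polyak and Armijo stepsizes with momentum.

Streaming SVRG [4] and ROOT-SGD [13] attain sharp statistical rates, with parameters chosen from the smoothness and strong convexity constants. SCSG [12] adapts to $\mu$ but sets its stepsize from $L$. To our knowledge, no earlier method attains the strongly convex bound of Theorem 7 with both $L$ and $\mu$ unknown.

Several of our ingredients come from earlier work. Non-increasing adaptive stepsizes appear in [8, 19], and geometric decay in [5, 14]. Our comparison of consecutive stages follows the last-iterate technique of [6]. The proxy functions are those of [8], based on SVRG [9], with a sampled anchor gradient as in [4, 12]. Bisection on a logarithmic scale, guided by the distance travelled, is an idea of Carmon and Hinder [2], who apply it to the stepsize. Selection by sampled function values is used in [1, 26]. The counter example is a rare-event construction in the spirit of [1, 3, 11].

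## 2 Problem setup and background

### 2.1 Notations

We consider
$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big].\tag{1}$$
Throughout, $f$ is convex with a minimizer $x^\star$, and each $f_i$ is $L$-smooth. We write $\Delta(x)=f(x)-f(x^\star)$ and $R=\|x_0-x^\star\|$. The *strongly convex setting* means that, in addition, each $f_i$ is convex and $f$ is $\mu$-strongly convex. We then put $\kappa=L/\mu$.

A *sample* is an independent uniform index $i$. As in SLS and SVRG, a sampled function and its gradient may be evaluated at several points. No bound depends on $n$. Minibatches are covered by treating each minibatch function as a component.

There are two usual measures of noise:
$$\sigma_f^2=f(x^\star)-\mathbb E_i[\inf f_i],\qquad \sigma_\star^2=\mathbb E_i\|\nabla f_i(x^\star)\|^2\le2L\sigma_f^2 .$$
Both vanish under interpolation. Set $\sigma^2=\sigma_\star^2$ if every $f_i$ is convex, and $\sigma^2=L\sigma_f^2$ otherwise. In both cases (see Appendix A.1),
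$$\mathbb E_i\|\nabla f_i(x)\|^2\le4L\Delta(x)+2\sigma^2.\tag{2}$$
The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

### 2.2 Adaptive and tuned SGD

Theorem 1 of [8] states that SGD with AdaSPS, projected onto a convex set of diameter $D$ containing $x^\star$, satisfies
$$\mathbb E\Delta(\bar x_T)\le\frac{\tau_p^2}{T}+\frac{\tau_p\sqrt{\sigma_f^2+\mathrm{err}_f^2}}{\sqrt T},\qquad\tau_p=2c_pLD^2+\frac1{c_p}.\tag{3}$$
Here $c_p$ is an input and $\mathrm{err}_f^2$ is the mean error of the supplied lower bounds on $\inf f_i$. Note that $\tau_p\ge\sqrt{8L}\,D$ for every $c_p$. AdaSLS satisfies a similar bound without $\mathrm{err}_f$.

Our benchmark is SGD with a schedule chosen separately for each problem class from the true constants. It achieves [20]
$$\mathbb E\Delta\lesssim\frac{LR^2}T+\frac{\sigma R}{\sqrt T}\qquad\text{and}\qquad\mathbb E\Delta\lesssim LR^2e^{-cT/\kappa}+\frac{\sigma^2}{\mu T}\tag{4}$$
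in the convex and strongly convex cases respectively, for an absolute $c>0$. The orders of the two noise terms cannot be improved in general [17].

## 3 SGD with capped line-search

Our methods take an integer budget $N\ge2$ and draw at most $14N$ samples. Define
$$K=\lceil\log_2N\rceil,\qquad m=\lfloor N/K\rfloor,\qquad J=\lceil\log_2(2K)\rceil,\qquad\ell=\lfloor N/J\rfloor .$$
The intermediate results assume
$$N\ge1200\,\kappa\ln N,\tag{5}$$
which implies $N\ge\ell\ge m\ge192\kappa$. The main theorem does not need this condition.

### 3.1 Proposed method

**Initial scale.** Let $e_1$ be the first coordinate vector. Draw $N$ samples $j_1,\dots,j_N$ and set
$$\gamma=\Big(\max_{t\le N}\|\nabla f_{j_t}(x_0+e_1)-\nabla f_{j_t}(x_0)\|\Big)^{-1}\in[1/L,\infty].$$

**CapSLS.** With fresh samples, run $x_{t+1}=x_t-\eta_t\nabla f_{i_t}(x_t)$ through consecutive stages $k=0,\dots,K$. Stage $0$ has $N$ iterations, and every other stage has $m$. Stage $k$ has the cap $c_k=2^{-k}\gamma$.

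At iteration $t$ of stage $k$, start from $\eta=\min\{\eta_{t-1},c_k\}$, where $\eta_{-1}=\infty$. Halve $\eta$ until
$$f_{i_t}\big(x_t-\eta\nabla f_{i_t}(x_t)\big)\le f_{i_t}(x_t)-\tfrac34\eta\|\nabla f_{i_t}(x_t)\|^2,\tag{6}$$
and call the result $\eta_t$. The output $z$ is the average of the $m$ points $x_t$ of stage $K$.

To enforce the budget, the method *aborts* and returns $z=x_0$ if $\gamma=\infty$ or if (6) fails more than $N$ times in total.

**Discussion.** Multiplying a fresh line-search step by a decaying factor leaves a persistent bias [23, Theorem 3]. CapSLS takes a minimum instead. The current sample can affect the stepsize only by lowering it permanently, and once the cap is below $1/(4L)$ the sample has no effect on it.

### 3.2 Convergence rates

Auxiliary lemmas are in Appendix A, and the proofs are in Appendix B. We first locate the initial scale.

**Lemma 1 (Initial scale).** *In the strongly convex setting, the event $\mathcal E=\{\gamma\le2/\mu\}$ has probability at least $1-e^{-N/(2\kappa)}$. Under (5), CapSLS does not abort on $\mathcal E$, and its stepsizes in stage $k$ satisfy*
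$$\underline c_k:=\min\{c_k,1/(4L)\}\le\eta_t\le c_k .$$

The next inequality has the same form as for SGD with deterministic stepsizes, even though $\eta_t$ depends on $i_t$.

**Lemma 2 (Potential).** *Let each $f_i$ be convex, fix a finite $\gamma$, and consider the iteration without the abort rule. For an iteration $t$ of stage $k$, define*
$$\Psi_{t'}=\Big(1+\frac{\min\{\eta_{t'-1},c_k\}}{c_k}\Big)\|x_{t'}-x^\star\|^2,\qquad t'\in\{t,t+1\}.$$
*Then*
$$\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t-\tfrac12\underline c_k\,\mathbb E\Delta(x_t)+19c_k^2\sigma^2 .$$

**Theorem 3 (Strongly convex, SGD).** *In the strongly convex setting and under (5), the output of CapSLS satisfies, on $\mathcal E$,*
$$\mathbb E[\Delta(z)\mid\gamma]\lesssim\mu R^2e^{-N/(32\kappa)}+\frac{\sigma^2\ln N}{\mu N}.$$

**Remark 4.** If every $f_i$ is $\mu$-strongly convex, as in the projection-free, non-interpolated results of [8, 19], then $\gamma\le1/\mu$ always. In that case Theorem 3, and Theorem 6 below, bound the unconditional expectation.

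**Discussion.** With $L$ known, [23, Theorem 1] bounds the expected squared distance to $x^\star$ by
$$O\Big(R^2e^{-cN/(\kappa\ln N)}+\frac{L\sigma_f^2\ln^2N}{\mu^2N}\Big).$$
Since $\|z-x^\star\|^2\le2\Delta(z)/\mu$, Theorem 3 removes the logarithm from the exponent and one logarithm from the noise term, and it does not use $L$.

## 4 Capped line-search with variance reduction

### 4.1 Algorithm design: removing the last logarithm

CapSLS loses a factor $\ln N$ because it divides its budget among $K$ scales. We recover this factor by minimizing a proxy function whose noise is proportional to the error already achieved.

The proxy is minimized over a ball. Bisection finds a suitable radius in $J=O(\log\log N)$ trials, and one such refinement multiplies the error by about
$$\theta:=J^{3/2}\sqrt{\kappa/N}.$$
Under (5) we have $\theta\lesssim J^{3/2}/\sqrt{\ln N}$. Therefore
$$\theta\lesssim1\qquad\text{and}\qquad\theta^3\ln N\lesssim1,\tag{7}$$
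so three refinements suffice. When (5) fails, the convex rate will already imply the strongly convex one.

We use two subroutines. Every call draws fresh samples.

- $\mathrm{Ada}(\{F_i\},w,\rho,\ell)$ is AdaGrad-Norm [21] on the ball $B(w,\rho)$. It starts at $u_1=w$, takes $g_t=\nabla F_{i_t}(u_t)$, and updates
$$u_{t+1}=\Pi_{B(w,\rho)}\bigg(u_t-\frac{\sqrt2\,\rho\,g_t}{\sqrt{\sum_{s\le t}\|g_s\|^2}}\bigg),$$
with $0/0=0$. It returns the average of $u_1,\dots,u_\ell$.
- $\mathrm{Select}(u,v)$ draws $N$ samples and returns whichever of $u,v$ has the smaller average loss on them.

### 4.2 Algorithms and convergence

**Algorithm 1: $\mathrm{Refine}(w)$**

1. Let $\hat g$ be the average of $\nabla f_i(w)$ over $N$ fresh samples. If $\hat g=0$, return $w$.
2. Define $F_i(x)=f_i(x)+\langle\hat g-\nabla f_i(w),x\rangle$. Set $j_-=-K$, $j_+=K$ and $v=w$.
3. While $j_+-j_->1$, perform a *trial*:
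   - Set $j=\lfloor(j_-+j_+)/2\rfloor$, $\rho=2^j\gamma\|\hat g\|$ and $\bar u=\mathrm{Ada}(\{F_i\},w,\rho,\ell)$.
   - If $\|\bar u-w\|\le\rho/2$, the trial *passes*: set $j_+=j$ and $v=\bar u$.
   - Otherwise it *fails*: set $j_-=j$.
4. Return $\mathrm{Select}(w,v)$.

**Algorithm 2: CapSLS with variance reduction** (input: $x_0$, $N$, and $D\ge R$)

1. Compute $\gamma$ and the CapSLS output $z$.
2. Set $w_0=z$ and $w_r=\mathrm{Refine}(w_{r-1})$ for $r=1,2,3$. If CapSLS aborted, set $w_3=x_0$ instead.
3. Set $x_{\rm cv}=\mathrm{Ada}(\{f_i\},x_0,D,N)$.
4. Set $x_{\rm sc}=w_3$ if $\|w_3-x_0\|\le2D$, and $x_{\rm sc}=x_{\rm cv}$ otherwise.
5. Return $\hat x=\mathrm{Select}(x_{\rm cv},x_{\rm sc})$.

A refinement makes at most $J$ trials, so it uses at most $3N$ samples. Algorithm 2 therefore always uses at most $14N$ samples and $O(N)$ evaluations of component functions and gradients.

**Strongly convex.** The analysis allows a finer measure of noise. Let $H\succeq\mu I$ be any symmetric matrix with $\Delta(x)\ge\frac12\|x-x^\star\|_H^2$ for all $x$, and put
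$$S=\mathbb E_i\|\nabla f_i(x^\star)\|_{H^{-1}}^2\le\sigma^2/\mu .$$
The choice $H=\mu I$ is always admissible. The algorithm does not use $H$.

**Lemma 5 (Refinement).** *In the strongly convex setting, assume (5) and fix $\gamma\in[1/L,2/\mu]$. For every $w$,*
$$\mathbb E\Delta(\mathrm{Refine}(w))\lesssim\theta\,\Delta(w)+S/N .$$

**Theorem 6 (Strongly convex, no distance bound).** *In the strongly convex setting and under (5), the point $w_3$, which is computed without $D$, satisfies on $\mathcal E$*
$$\mathbb E[\Delta(w_3)\mid\gamma]\lesssim\mu R^2e^{-N/(32\kappa)}+\frac SN+\theta^3\ln N\,\frac{\sigma^2}{\mu N}\lesssim\mu R^2e^{-N/(32\kappa)}+\frac{\sigma^2}{\mu N}.$$

For a fixed problem, the term containing $\theta^3$ is $\widetilde O(N^{-5/2})$. If $f$ is quadratic, we may take $H=\nabla^2f$. The leading term $S/N$ is then, up to a constant, the rate of the empirical risk minimizer [4].

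**All regimes.** We can now state the main result.

**Theorem 7 (Main theorem).** *Let $f$ be convex, let each $f_i$ be $L$-smooth, and let $D\ge\|x_0-x^\star\|$. For every $N\ge2$, Algorithm 2 satisfies*
$$\mathbb E\Delta(\hat x)\lesssim\frac{LD^2}N+\frac{\sigma D}{\sqrt N}.\tag{8}$$
*If moreover each $f_i$ is convex and $f$ is $\mu$-strongly convex, the same output satisfies*
$$\mathbb E\Delta(\hat x)\lesssim LD^2\exp\Big(-\frac N{2400\,\kappa}\Big)+\frac{\sigma^2}{\mu N}.\tag{9}$$

Both expectations are unconditional. Solving the bounds for $N$ gives the complexities in Table 1.

**Corollary 8.** *Algorithm 2 reaches expected error $\epsilon\le LD^2/2$ with $O(LD^2/\epsilon+\sigma^2D^2/\epsilon^2)$ evaluations. In the strongly convex setting, $O(\kappa\log(LD^2/\epsilon)+\sigma^2/(\mu\epsilon))$ evaluations also suffice.*

The budget need not be fixed in advance. Running the algorithm for $N=2,4,8,\dots$ and keeping the latest completed output changes only the constants.

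**Discussion.** Theorem 7 gives both bounds in (4), with $D$ in place of $R$. Since $\sigma^2\le2L\sigma_f^2$, the bound (8) is at most a constant multiple of (3) for every choice of $c_p$. It also has no $\mathrm{err}_f$ term.

Some distance information is necessary for (8).

**Proposition 9 (A distance bound is needed).** *Consider a possibly randomized method that accesses the problem only through $T$ samples, and may inspect each sampled function completely. For every $M\ge1$ and $T\ge M^2$, there are two problems on $\mathbb R$ with $x_0=0$ and convex $1$-smooth components such that:*

- *the first is interpolated and has $R\le M+1$;*
- *the second has $R,\sigma_\star,\sigma_f\le1$;*
- *the expected errors of the method on the two problems sum to at least $M/(20\sqrt T)$.*

Suppose such a method guaranteed error $A(L,R)/T$ under interpolation and $A'(L,R,\sigma)/\sqrt T$ in general, for finite non-decreasing functions $A$ and $A'$. Letting $T\to\infty$ would give $A'(1,1,1)\ge M/20$ for every $M$, which is impossible.

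## 5 Conclusion and future work

One method can match tuned SGD on convex and strongly convex problems, with or without interpolation, while knowing none of $L$, $\mu$ and $\sigma$. This supplies the adaptive $O(1/T)$ algorithm asked for in [8].

The contribution is theoretical. The constants are large, we have not run experiments, and the logarithm-free method has several phases. It remains open whether a single stepsize rule for plain SGD can achieve (8) and (9) together, and whether (9) is attainable adaptively without individual convexity. Selection methods such as those in [15] may help to obtain high-probability versions.

# Appendix

## A Technical preliminaries

### A.1 Basic facts

We use the following standard inequalities [18, Section 2.1]. An $L$-smooth function $g$ satisfies
$$g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad\|\nabla g(x)\|^2\le2L\,(g(x)-\inf g).\tag{A.1}$$
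If $g$ is also convex, then
$$\|\nabla g(x)-\nabla g(y)\|^2\le2L\big(g(x)-g(y)-\langle\nabla g(y),x-y\rangle\big).\tag{A.2}$$
If $g$ is $\mu$-strongly convex with minimizer $y$, then
$$\tfrac\mu2\|x-y\|^2\le g(x)-g(y)\le\tfrac1{2\mu}\|\nabla g(x)\|^2.\tag{A.3}$$

Define
$$s_i=\nabla f_i(x^\star),\qquad h_i(x)=f_i(x)-f_i(x^\star)-\langle s_i,x-x^\star\rangle .$$
Then $\mathbb Es_i=0$ and $\mathbb Eh_i(x)=\Delta(x)$. For convex components we also have $0\le h_i(x)\le\frac L2\|x-x^\star\|^2$, and (A.2) gives
$$\mathbb E\|\nabla f_i(x)-s_i\|^2\le2L\Delta(x).\tag{A.4}$$
This proves (2) for convex components. For general components, (A.1) gives $\mathbb E\|\nabla f_i(x)\|^2\le2L(\Delta(x)+\sigma_f^2)$, which again implies (2).

We also use the Chernoff bound: the average of $N$ independent variables in $[0,b]$ with mean $a$ is at most $a/2$ with probability at most $e^{-Na/(8b)}$.

### A.2 Useful lemmas

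The first lemma is the standard AdaGrad-Norm bound, included for completeness.

**Lemma 10.** *Let $F=\mathbb E_iF_i$ be convex and let $F_\rho=\min_{B(w,\rho)}F$. Suppose that $\mathbb E\|\nabla F_i(x)\|^2\le4L(F(x)-F_\rho)+V$ on $B(w,\rho)$. Then $\bar u=\mathrm{Ada}(\{F_i\},w,\rho,\ell)$ satisfies*
$$\mathbb EF(\bar u)-F_\rho\le\frac{32L\rho^2}\ell+\rho\sqrt{\frac{8V}\ell}.$$

*Proof.* Let $u$ minimize $F$ on the ball. Put $G_t=\sum_{s\le t}\|g_s\|^2$ and $\alpha_t=\sqrt2\rho/\sqrt{G_t}$. Iterations with $G_t=0$ contribute nothing below. For the others, the projection is non-expansive, so
$$\langle g_t,u_t-u\rangle\le\frac{\|u_t-u\|^2-\|u_{t+1}-u\|^2}{2\alpha_t}+\frac{\alpha_t}2\|g_t\|^2 .$$
The sequence $\alpha_t$ is non-increasing, $\|u_t-u\|\le2\rho$, and $\sum_t\|g_t\|^2/\sqrt{G_t}\le2\sqrt{G_\ell}$. Summing gives $\sum_t\langle g_t,u_t-u\rangle\le2\sqrt2\rho\sqrt{G_\ell}$.

Let $X=\frac1\ell\sum_t(\mathbb EF(u_t)-F_\rho)\ge0$. Convexity and Jensen's inequality give $X^2\le8\rho^2(4LX+V)/\ell$. Since $X^2\le aX+b$ implies $X\le a+\sqrt b$, and $\mathbb EF(\bar u)-F_\rho\le X$, the claim follows. ∎

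**Lemma 11 (Selection).** *Fix $u,v$ with $\Delta(u)\le\Delta(v)$, and let $\tilde x$ be the point chosen between them by $\mathrm{Select}$.*

*(a) With $r=\|u-v\|$,*
$$\mathbb E\Delta(\tilde x)\le2\Delta(u)+16Lr^2/N+3\sigma r/\sqrt N .$$

*(b) In the strongly convex setting,*
$$\mathbb E\Delta(\tilde x)\le5\Delta(u)+128S/N+e^{-N/(8\kappa)}\Delta(v).$$

*Proof.* We may assume $\Delta(v)>0$. Let $P$ be the probability that the empirical loss of $v$ is at most that of $u$. Then $\mathbb E\Delta(\tilde x)\le\Delta(u)+P\Delta(v)$.

(a) The claim is immediate if $\Delta(v)\le2\Delta(u)$. Otherwise $Z_i=f_i(v)-f_i(u)$ has mean at least $\Delta(v)/2$. Write $Z_i$ as the integral of $\langle\nabla f_i,v-u\rangle$ along the segment from $u$ to $v$. On this segment $\Delta\le\Delta(v)$, so (2) gives $\mathbb EZ_i^2\le r^2(4L\Delta(v)+2\sigma^2)$. By Chebyshev's inequality,
$$P\Delta(v)\le\min\Big\{\Delta(v),\ \frac{16Lr^2}N+\frac{8\sigma^2r^2}{N\Delta(v)}\Big\}\le\frac{16Lr^2}N+\frac{\sqrt8\,\sigma r}{\sqrt N}.$$

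(b) Let bars denote sample averages. The event defining $P$ is $\bar h(v)\le\bar h(u)+\langle\bar s,u-v\rangle$. It requires at least one of
$$\bar h(v)\le\Delta(v)/2,\qquad\bar h(u)\ge\Delta(v)/4,\qquad\langle\bar s,u-v\rangle\ge\Delta(v)/4 .$$
Since $0\le h_i(v)\le\kappa\Delta(v)$, the first event has probability at most $e^{-N/(8\kappa)}$ by the Chernoff bound. By Markov's inequality, the second has probability at most $4\Delta(u)/\Delta(v)$. Finally,
$$\mathbb E\langle\bar s,u-v\rangle^2\le S\|u-v\|_H^2/N\le8S\Delta(v)/N,$$
so the third has probability at most $128S/(N\Delta(v))$. Adding the three bounds proves (b). ∎

## B Proofs of main results

### B.1 Proof of Lemma 1

The variable $Y=\|\nabla f_i(x_0+e_1)-\nabla f_i(x_0)\|$ lies in $[0,L]$, and
$$\mathbb EY\ge\|\nabla f(x_0+e_1)-\nabla f(x_0)\|\ge\mu .$$
Hence $\mu\le\mu/2+L\Pr(Y\ge\mu/2)$, which gives $\Pr(Y\ge\mu/2)\ge1/(2\kappa)$. By independence, $\Pr(\mathcal E^c)\le e^{-N/(2\kappa)}$.

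By (A.1), condition (6) holds whenever $\eta\le1/(2L)$. A halving therefore never produces a value below $1/(4L)$. Induction gives $\underline c_k\le\eta_t\le c_k$, for every finite $\gamma$.

The $j$-th rejected value in the whole run is at most $2^{1-j}\gamma$ and exceeds $1/(2L)$. So there are at most $\log_2(4L\gamma)$ rejections. On $\mathcal E$ and under (5), this is at most $\log_2(8\kappa)\le N$. ∎

### B.2 Proof of Lemma 2

Write $g=\nabla f_{i_t}(x_t)$, $s=s_{i_t}$, $h=h_{i_t}(x_t)$, $r_t=\|x_t-x^\star\|$ and $c=c_k$. By (6) and $h_{i_t}(x_{t+1})\ge0$,
$$\tfrac34\eta_t\|g\|^2\le f_{i_t}(x_t)-f_{i_t}(x_{t+1})\le h+\eta_t\langle s,g\rangle\le h+\tfrac1{12}\eta_t\|g\|^2+3\eta_t\|s\|^2 .$$
Thus $\eta_t\|g\|^2\le\frac32h+\frac92\eta_t\|s\|^2$. Convexity gives $\langle g,x_t-x^\star\rangle\ge h+\langle s,x_t-x^\star\rangle$. Expanding the update, we obtain
$$r_{t+1}^2\le r_t^2-\tfrac12\eta_th-2\eta_t\langle s,x_t-x^\star\rangle+5\eta_t^2\|s\|^2.\tag{B.1}$$

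Let $\bar\eta=\min\{\eta_{t-1},c\}$, which is determined before $i_t$ is drawn. Let $\omega=\bar\eta-\eta_t\in[0,c]$. The function $\phi(\eta)=\eta(1+\eta/c)$ is $3$-Lipschitz on $[0,c]$. Multiply (B.1) by $1+\eta_t/c\in[1,2]$ and replace $\phi(\eta_t)$ by $\phi(\bar\eta)$:
$$\Psi_{t+1}\le\Psi_t-\frac\omega cr_t^2-\tfrac12\underline c_kh-2\phi(\bar\eta)\langle s,x_t-x^\star\rangle+6\omega\|s\|r_t+10c^2\|s\|^2 .$$
Young's inequality gives
$$6\omega\|s\|r_t\le\frac\omega cr_t^2+9c\omega\|s\|^2\le\frac\omega cr_t^2+9c^2\|s\|^2 .$$
The term containing $\phi(\bar\eta)$ has conditional mean zero. Taking expectations proves the lemma. ∎

### B.3 Proof of Theorem 3

Condition on $\gamma\in[1/L,2/\mu]$. Let $A_k$ be the expected squared distance to $x^\star$ after the last update of stage $k$, and put $Q=2R^2e^{-N/(32\kappa)}$.

We have $\mu c_0m\ge m/\kappa\ge192$ and $\mu c_Km\le2m/2^K\le2$. Let $p$ be the largest index with $\mu c_pm\ge24$. Then $p<K$ and
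$$12\le\mu c_{p+1}m<24.\tag{B.2}$$

**Stages $0,\dots,p$.** We have $r_t^2\le\Psi_t\le2r_t^2$ and $\Delta(x_t)\ge\mu r_t^2/2$. So in stage $k$, Lemma 2 gives
$$\mathbb E\Psi_{t+1}\le(1-\mu\underline c_k/8)\,\mathbb E\Psi_t+19c_k^2\sigma^2 .$$
In stage $0$ the contraction factor is $1-1/(32\kappa)$. Summing the geometric series and using $32\kappa\le m$ yields $A_0\le Q+19c_0^2\sigma^2m$.

For $1\le k\le p$ we have $\mu\underline c_km/8\ge3$. Since $2e^{-3}\le1/8$,
$$A_k\le A_{k-1}/8+19c_k^2\sigma^2m .$$
Using $c_{k-1}^2=4c_k^2$, induction gives
$$A_p\le Q+38c_p^2\sigma^2m.\tag{B.3}$$

**Stage $p+1$.** For $k>p$, (B.2) gives $Lc_k\le24\kappa/m\le1/8$. By Lemma 1, the stepsize in these stages is deterministic and equals $c_k$.

Let $a_t=\mathbb E\Delta(x_t)$, and let $\bar a_k$ be its average over stage $k$. For an iteration $t$ in these stages and any point $u$ determined before $i_t$ is drawn, convexity and (2) give
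$$2\eta_t\big[(1-2L\eta_t)a_t-\mathbb E\Delta(u)-\eta_t\sigma^2\big]\le\mathbb E\|x_t-u\|^2-\mathbb E\|x_{t+1}-u\|^2.\tag{B.4}$$
Sum this over stage $p+1$ with $u=x^\star$. By (B.2) and (B.3),
$$\tfrac34\bar a_{p+1}\le\frac{A_p}{2c_{p+1}m}+c_{p+1}\sigma^2\le\frac{\mu Q}{24}+77c_{p+1}\sigma^2.\tag{B.5}$$

**Remaining stages.** Let $p<k<K$ and $c=c_{k+1}$. Let $t_0$ minimize $a_t$ over stage $k$. Take $u=x_{t_0}$ and sum (B.4) from $t_0$ to the end of stage $k+1$. The right-hand sides sum to at most zero.

At most $m$ of the terms belong to stage $k$. Each has $\eta_t=2c$, and its bracket is at least $-4Lc\,a_{t_0}-2c\sigma^2$. Dividing the sum by $2cm$ and using $a_{t_0}\le\bar a_k$ gives
$$(1-2Lc)\,\bar a_{k+1}\le(1+8Lc)\,\bar a_k+5c\sigma^2 .$$
Since $\sum_{k>p}Lc_k\le1/4$, the product $\prod_{k>p}\frac{1+8Lc_k}{1-2Lc_k}$ is bounded by an absolute constant. Unrolling the recursion and applying (B.5) and (B.2),
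$$\bar a_K\lesssim\bar a_{p+1}+c_{p+1}\sigma^2\lesssim\mu Q+\frac{\sigma^2}{\mu m}.$$
Finally, $\mathbb E\Delta(z)\le\bar a_K$ and $1/m\lesssim(\ln N)/N$. ∎

### B.4 Proof of Lemma 5

In Steps 1–3 we condition on $\hat g$. Put $\xi=\hat g-\nabla f(w)$. Then $F=\mathbb E_iF_i=f+\langle\xi,\cdot\rangle$ is $L$-smooth and $\mu$-strongly convex, and $\nabla F(w)=\hat g$. Let $y$ be its minimizer, and define
$$\delta(x)=F(x)-F(y),\qquad\rho_\star=\sqrt{2\delta(w)/\mu}\ \ge\|w-y\|,\qquad q=\sqrt{\kappa/\ell}\le1 .$$
We first show that the final value of $v$ in Algorithm 1 satisfies
$$\mathbb E\big[\min\{\delta(v),\delta(w)\}\mid\hat g\big]\lesssim\theta\,\delta(w).\tag{B.6}$$
If $\hat g=0$, take $v=w$. Then $\delta(w)=0$ and (B.6) is trivial, so assume $\hat g\ne0$.

**Step 1: one run on the proxy.** Let $\zeta_i=\nabla f_i(w)-\nabla f_i(y)$. Since $\nabla f(y)=-\xi$, we have $\mathbb E\zeta_i=\hat g$. Hence
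$$\nabla F_i(x)=\big(\nabla f_i(x)-\nabla f_i(y)\big)-(\zeta_i-\mathbb E\zeta_i).$$
By (A.2), $\mathbb E\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L\delta(x)$ for every $x$. Using also $F_\rho\le F(w)$,
$$\mathbb E\|\nabla F_i(x)\|^2\le4L\delta(x)+4L\delta(w)\le4L(F(x)-F_\rho)+8L\delta(w).$$
Consider a trial with radius $\rho=\tau\rho_\star$, conditionally on all earlier trials. Lemma 10 with $V=8L\delta(w)$ gives
$$\mathbb EF(\bar u)-F_\rho\le(64q^2\tau^2+12q\tau)\,\delta(w).\tag{B.7}$$

**Step 2: what the test detects.** First we show that large radii rarely fail. If $\tau\ge4$, then $y$ lies in the ball, so $F_\rho=F(y)$. Failure implies $\|\bar u-y\|\ge\rho/2-\rho_\star\ge\rho/4$, and hence $\delta(\bar u)\ge\tau^2\delta(w)/16$. By Markov's inequality and (B.7),
$$\Pr(\text{fail})\le16(64q^2+3q)\lesssim q\qquad(\tau\ge4).\tag{B.8}$$

Next we show that a passing trial of moderate radius is accurate, even when its ball misses $y$. Let $\lambda=\tau/(\tau+2)$. If the trial passes, then $\|y-\bar u\|\le\rho_\star+\rho/2$, so $\lambda\|y-\bar u\|\le\rho/2$. The point $\bar u+\lambda(y-\bar u)$ therefore lies in the ball, and convexity gives $F_\rho\le F(\bar u)-\lambda\delta(\bar u)$. Since $F(\bar u)\ge F_\rho$ always, (B.7) yields
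$$\mathbb E[\delta(\bar u)\mathbf 1_{\rm pass}]\le(\tau+2)(64q^2\tau+12q)\,\delta(w)\lesssim q\,\delta(w)\qquad(\tau<8).\tag{B.9}$$

**Step 3: bisection.** By (A.1) and (A.3), $\mu\rho_\star\le\|\hat g\|\le\sqrt{L\mu}\,\rho_\star$. Hence $\gamma\|\hat g\|/\rho_\star\in[1/\kappa,2\sqrt\kappa]$. Because $2^K\ge N\ge8\kappa$, the index $-K$ corresponds to $\tau<4$, and the index $K$ to $\tau\ge8$.

Suppose that no trial with $\tau\ge4$ fails. Then the final $j_-$ has $\tau<4$, so the final $j_+=j_-+1$ has $\tau<8$. In particular $j_+\ne K$, and $v$ is the output of a passing trial with $\tau<8$. In all cases, therefore,
$$\min\{\delta(v),\delta(w)\}\le\sum_{\rm trials}\Big(\delta(w)\mathbf 1_{\{\tau\ge4,\ \rm fail\}}+\delta(\bar u)\mathbf 1_{\{\tau<8,\ \rm pass\}}\Big).$$
There are at most $J$ trials, and $Jq\le\sqrt2\,\theta$. Thus (B.8) and (B.9) prove (B.6).

**Step 4: from the proxy to $f$.** Let $\beta=\|\xi\|_{H^{-1}}^2$. For every $x$,
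$$F(x)-F(x^\star)=\Delta(x)+\langle\xi,x-x^\star\rangle,\qquad|\langle\xi,x-x^\star\rangle|\le\sqrt{2\beta\Delta(x)}\le\tfrac12\Delta(x)+\beta .$$
It follows that $-\beta\le F(y)-F(x^\star)\le0$, and so
$$\tfrac12\Delta(x)-\beta\le\delta(x)\le\tfrac32\Delta(x)+2\beta .$$
By independence of the samples in $\hat g$, the bound $H\succeq\mu I$, and (A.4),
$$\mathbb E\beta\le\frac1N\mathbb E\|\nabla f_i(w)\|_{H^{-1}}^2\le\frac{2S+4\kappa\Delta(w)}N .$$
Combining these bounds with (B.6) and $\kappa/N\le\theta\lesssim1$ gives
$$\mathbb E\min\{\Delta(v),\Delta(w)\}\lesssim\theta\Delta(w)+\mathbb E\beta\lesssim\theta\Delta(w)+S/N.\tag{B.10}$$

**Step 5: selection.** We always have $\|v-w\|\le2^K\gamma\|\hat g\|\le4N\|\hat g\|/\mu$. By (A.1), $\Delta(v)\le2\Delta(w)+L\|v-w\|^2$. By (2), $\mathbb E\|\hat g\|^2\le4L\Delta(w)+2\sigma^2$. Smoothness forces $H\preceq LI$, so $\sigma^2\le LS$. Together with $\kappa\le N$, these give
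$$\mathbb E\max\{\Delta(v),\Delta(w)\}\lesssim N^4(\Delta(w)+S).$$
Under (5), $e^{-N/(8\kappa)}\le N^{-5}$. Apply Lemma 11(b) conditionally on $v$, and then use (B.10):
$$\mathbb E\Delta(\mathrm{Refine}(w))\lesssim\theta\Delta(w)+\frac SN+\frac{\Delta(w)+S}N .$$
Since $1/N\le\theta$, the lemma follows. ∎

### B.5 Proof of Theorem 6

Condition on $\gamma\in[1/L,2/\mu]$. Applying Lemma 5 three times and using $\theta\lesssim1$,
$$\mathbb E\Delta(w_3)\lesssim\theta^3\,\mathbb E\Delta(z)+S/N .$$
Theorem 3 now gives the first inequality. The second follows from (7) and $S\le\sigma^2/\mu$. ∎

### B.6 Proof of Theorem 7

**Convex bound.** The ball $B(x_0,D)$ contains $x^\star$. By (2) and Lemma 10 with $V=2\sigma^2$,
$$\mathbb E\Delta(x_{\rm cv})\le\frac{32LD^2}N+\frac{4\sigma D}{\sqrt N}.\tag{B.11}$$
By construction, $\|x_{\rm cv}-x_{\rm sc}\|\le3D$. Lemma 11(a), applied conditionally on the two candidates, gives
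$$\mathbb E\Delta(\hat x)\le2\,\mathbb E\Delta(x_{\rm cv})+\frac{144LD^2}N+\frac{9\sigma D}{\sqrt N}.$$
This proves (8). The argument does not use individual convexity.

**Strongly convex bound, case 1: (5) fails.** Since $\sigma D/\sqrt N\le\mu D^2+\sigma^2/(\mu N)$, the bound (8) implies
$$\mathbb E\Delta(\hat x)\lesssim LD^2\Big(\frac1N+\frac1\kappa\Big)+\frac{\sigma^2}{\mu N}.$$
In this case $1/\kappa<1200(\ln N)/N$. Therefore
$$\frac1N+\frac1\kappa\lesssim N^{-1/2}\le\exp\Big(-\frac N{2400\kappa}\Big),$$
which proves (9).

**Case 2: (5) holds.** Now $N\ge\kappa$, so (B.11) gives $\mathbb E\Delta(x_{\rm cv})\lesssim\mu D^2+\sigma^2/(\mu N)$.

Let $\mathcal F=\{\|w_3-x_0\|>2D\}$. On $\mathcal F$ we have $\|w_3-x^\star\|>D$, and hence $\mu D^2\le2\Delta(w_3)$. The point $x_{\rm cv}$ is independent of $(\gamma,w_3)$, so
$$\mathbb E[\Delta(x_{\rm sc})\mathbf 1_{\mathcal E}]\le\mathbb E[\Delta(w_3)\mathbf 1_{\mathcal E}]+\Pr(\mathcal E\cap\mathcal F)\,\mathbb E\Delta(x_{\rm cv})\lesssim\mathbb E[\Delta(w_3)\mathbf 1_{\mathcal E}]+\frac{\sigma^2}{\mu N}.$$
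Both candidates always lie within $3D$ of $x^\star$, so their errors are at most $\frac92LD^2$. Theorem 6 and Lemma 1 then give
$$\mathbb E\Delta(x_{\rm sc})\lesssim\mu D^2e^{-N/(32\kappa)}+\frac{\sigma^2}{\mu N}+LD^2e^{-N/(2\kappa)} .$$
Finally, Lemma 11(b) with $H=\mu I$ yields
$$\mathbb E\Delta(\hat x)\le5\,\mathbb E\Delta(x_{\rm sc})+\frac{128\sigma^2}{\mu N}+\frac92LD^2e^{-N/(8\kappa)},$$
which proves (9). ∎

## C Counter example without a distance bound

We prove Proposition 9. Let $n=2T$, $\varepsilon=1/(5\sqrt T)$ and $b=2\varepsilon n$. Define two convex $1$-smooth functions by $\varphi(0)=0$ and
$$\varphi'(x)=-\varepsilon+\min\{x,0\}+\max\{x-M,0\},\qquad\psi(x)=\tfrac12(x+b)^2 .$$

**First problem.** All $n$ components equal $\varphi$. This problem is interpolated, with minimizer $M+\varepsilon$. Every $x\le M/2$ has error at least $\varepsilon M/2$.

**Second problem.** Replace the last component by $\psi$. For $x\ge0$ we have $f'(x)\ge-\varepsilon+b/n=\varepsilon$. So every $x\ge M/2$ has error at least $\varepsilon M/2$.

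For $x\le0$ we have $f'(x)=x+(1+1/n)\varepsilon$. Hence $x^\star=-(1+1/n)\varepsilon$ and $R\le2\varepsilon\le1$. The noise satisfies
$$\sigma_\star^2\le(3\varepsilon)^2+\frac{b^2}n=9\varepsilon^2+8\varepsilon^2T\le\frac{17}{25}.$$
Using $f(x^\star)\le f(0)$ and $T\ge M^2$, we also get
$$\sigma_f^2\le\varepsilon M+\frac{\varepsilon^2}2+\frac{b^2}{2n}\le\frac15+\frac1{50}+\frac4{25}<1 .$$

**Coupling.** Run the method on both problems with the same indices and the same internal randomness. With probability at least $1-T/n=1/2$, the last component is never sampled, and the two outputs coincide. At any common output, the two errors sum to at least $\varepsilon M/2$. The expected errors therefore sum to at least $\varepsilon M/4=M/(20\sqrt T)$. ∎
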